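# A SHORT PROOF OF CRAMÉR TYPE MODERATE DEVIATIONS FOR STUDENTIZED U-STATISTICS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $T_n$ be a non-degenerate Studentized U-statistic of degree two, based on an i.i.d. sample. Suppose that the linear projection has finite variance and dominates the kernel in the sense of Lai, Shao and Wang. We give a short proof of their theorem: $\ln P(T_n\ge x_n)\sim -x_n^2/2$ when $x_n\to\infty$ and $x_n=o(n^{1/2})$, and, if the projection has a finite third moment, $P(T_n\ge x)/(1-\Phi(x))\to1$ uniformly for $0\le x\le o(n^{1/6})$. As in the original proof, the corresponding results for self-normalized sums are quoted. The reduction to them is done by a single symmetrization.

**Mathematics Subject Classification.** 60F10, 60F05.

**Keywords and phrases.** Moderate deviation, Studentized U-statistic, symmetrization.

## 1. INTRODUCTION AND MAIN RESULTS

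Let $X,X_1,X_2,\dots$ be i.i.d. random variables, and let $h$ be a symmetric Borel kernel with $E|h(X_1,X_2)|<\infty$. Put
$$\theta=Eh(X_1,X_2),\qquad g(x)=Eh(x,X),\qquad \sigma_1^2=\operatorname{Var}g(X).$$
For $n\ge3$, the U-statistic of Hoeffding [5] and its jackknife Studentization (Arvesen [1]) are
$$U_n=\binom n2^{-1}\sum_{1\le i<j\le n}h(X_i,X_j),\qquad T_n=\frac{\sqrt n\,(U_n-\theta)}{R_n},\tag{1.1}$$
where
$$R_n^2=\frac{4(n-1)}{(n-2)^2}\sum_{i=1}^n(q_i-U_n)^2,\qquad q_i=\frac1{n-1}\sum_{j\ne i}h(X_i,X_j).\tag{1.2}$$
A ratio with zero denominator is set equal to $0$. Any other convention would do.

For early moderate deviation results on $T_n$ we refer to Vandemaele and Veraverbeke [13]. Lai, Shao and Wang [7] showed that low moments suffice when, for some $c_0>0$ and all $x_1,x_2$,
$$(h(x_1,x_2)-\theta)^2\le c_0\big[\sigma_1^2+(g(x_1)-\theta)^2+(g(x_2)-\theta)^2\big].\tag{1.3}$$
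This covers the sample mean, the sample variance, Gini's mean difference and the one-sample Wilcoxon statistic. (In [7] the condition is printed with $\theta$ subtracted outside the squares. The two forms agree when $\theta=0$. For any $\theta$, the printed form implies (1.3) with a larger $c_0$, provided $\sigma_1>0$.)

Shao and Zhou [12] later treated kernels of any degree and obtained a sharp rate for the relative error, using a change of measure and a randomized concentration inequality proved by Stein's method. See also Wu, Yang, Zhou and Guo [14] for high-dimensional versions, and Leung and Shao [8] for nonuniform Berry–Esseen bounds. Our purpose is to give a short proof of the main theorem of [7], in which $\Phi$ denotes the standard normal distribution function.

**Theorem 1.1** (Lai, Shao and Wang). *Suppose that $0<\sigma_1^2<\infty$ and that (1.3) holds. If $x_n\to\infty$ and $x_n=o(n^{1/2})$, then*
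$$\ln P(T_n\ge x_n)\sim-x_n^2/2.\tag{1.4}$$
*If also $E|g(X)|^3<\infty$, then for every positive sequence $u_n=o(n^{1/6})$,*
$$\sup_{0\le x\le u_n}\Big|\frac{P(T_n\ge x)}{1-\Phi(x)}-1\Big|\to0.\tag{1.5}$$

Let $S_n=\sum_{i=1}^n(g(X_i)-\theta)$ and $V_n^2=\sum_{i=1}^n(g(X_i)-\theta)^2$. We quote two results on sums of i.i.d. variables, the same two from which [7] starts. If $0<\sigma_1^2<\infty$, $x_n\to\infty$ and $x_n=o(n^{1/2})$, then (Shao [10])
$$\ln P(S_n/V_n\ge x_n)\sim-x_n^2/2.\tag{1.6}$$
If also $E|g(X)|^3<\infty$ and $u_n=o(n^{1/6})$, then (Shao [11]; Jing, Shao and Wang [6])
$$\sup_{0\le x\le u_n}\Big|\frac{P(S_n/V_n\ge x)}{1-\Phi(x)}-1\Big|\to0.\tag{1.7}$$
The task is to pass from $S_n/V_n$ to $T_n$. We do so through the following inequality, which is proved from first principles.

**Theorem 1.2.** *Suppose that $0<\sigma_1^2<\infty$ and that (1.3) holds. There exist $A>0$, depending only on $c_0$, and $\kappa>0$, depending only on $c_0$ and the law of $g(X)$, such that for all $n\ge3$ and $0\le t\le\kappa n$,*
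$$P\Big(\Big|T_n-\frac{S_n}{V_n}\Big|>\frac{At}{\sqrt n}\Big)\le9e^{-t}.\tag{1.8}$$

Take $\eta=\min\{1/A,\kappa\}$ and $t=\eta\sqrt n\,\epsilon x$ in (1.8). For $0\le\epsilon\le1$ and $0\le x\le\sqrt n$ this gives
$$P\Big(\frac{S_n}{V_n}\ge(1+\epsilon)x\Big)-9e^{-\eta\sqrt n\epsilon x}\le P(T_n\ge x)\le P\Big(\frac{S_n}{V_n}\ge(1-\epsilon)x\Big)+9e^{-\eta\sqrt n\epsilon x}.\tag{1.9}$$
The comparison in [7, Thm. 1.2] has the larger remainder $5\sqrt2(n+2)\exp(-\eta\min\{n\epsilon^2,\sqrt n\epsilon x\})$. It is stated there with $\eta$ depending only on $\sigma_1^2$ and $c_0$, whereas our $\eta$ depends on the law of $g(X)$. Remark 2.2 shows that this dependence is necessary in both versions. It has no effect on Theorem 1.1.

The proof in [7] rests on a self-normalized martingale inequality derived from [3], a truncated second moment inequality, separate estimates of two quadratic variations, and union bounds over the sample. None of these is needed here. We view the jackknife denominator as a Euclidean norm, and we symmetrize the whole matrix of degenerate terms at once. All the error terms then become quadratic forms in one vector of random signs.

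The tools have known sources. Exchanging observations with an independent copy, and then removing the copy from a random normalizer by convexity, is the method of Panchenko [9]. Randomization of degenerate U-statistics is classical (de la Peña and Giné [2, Chap. 3]), and an independent copy with random signs is used for linear sums in [7, Lem. 3.2]. Our Lemma 3.1 is a crude form of the Hanson–Wright inequality [4], with a standard proof by Gaussian comparison.

Section 2 deduces both theorems from one proposition, which is proved in Section 3.

## 2. PROOFS OF THEOREMS

Replacing $h$ by $(h-\theta)/\sigma_1$ changes neither $T_n$, nor $S_n/V_n$, nor $c_0$. We therefore assume that $\theta=0$ and $\sigma_1=1$, and also that $c_0\ge1$.

Write $|\cdot|$ for the Euclidean norm, $\mathbf 1=(1,\dots,1)^\top$ and $\mathbf g=(g(X_1),\dots,g(X_n))^\top$. Thus $S_n=\mathbf 1^\top\mathbf g$ and $V_n=|\mathbf g|$. Let $\Psi$ be the symmetric $n\times n$ matrix with zero diagonal and
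$$\Psi_{ij}=h(X_i,X_j)-g(X_i)-g(X_j),\qquad i\ne j.$$
Then
$$(n-1)q_i=(n-2)g(X_i)+S_n+(\Psi\mathbf 1)_i .$$
The average of the $q_i$ is $U_n$. Let $\Pi$ be the orthogonal projection onto $\mathbf 1^\perp$, which subtracts from a vector the average of its coordinates. Summing the last identity, and separately applying $\Pi$ to it, we obtain
$$\frac{nU_n}2=S_n+\Delta_n,\qquad R_n=\frac{2\rho_n}{\sqrt{n-1}},$$
where
$$\Delta_n=\frac{\mathbf 1^\top\Psi\mathbf 1}{2(n-1)},\qquad \rho_n=\Big|\Pi\mathbf g+\frac{\Pi\Psi\mathbf 1}{n-2}\Big|.$$
Hence
$$T_n=\gamma_n\,\frac{S_n+\Delta_n}{\rho_n},\qquad\gamma_n=\sqrt{1-1/n}.\tag{2.1}$$
Since $|\mathbf g-\Pi\mathbf g|=|S_n|/\sqrt n$, the triangle inequality gives
$$|\rho_n-V_n|\le\frac{|S_n|}{\sqrt n}+\frac{|\Psi\mathbf 1|}{n-2}.\tag{2.2}$$
So three quantities have to be controlled: $S_n$, $|\Psi\mathbf 1|$ and $\mathbf 1^\top\Psi\mathbf 1$.

**Proposition 2.1.** *Assume (1.3) with $\theta=0$, $\sigma_1=1$ and $c_0\ge1$. Put $K=128c_0$, $B_n^2=V_n^2+2n$ and*
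$$Z_n=\max\Big\{\frac{S_n^2}{B_n^2},\ \frac{|\Psi\mathbf 1|^2}{nB_n^2},\ \frac{|\mathbf 1^\top\Psi\mathbf 1|}{\sqrt n\,B_n}\Big\}.$$
*Then $P(Z_n\ge Kt)\le8e^{-t}$ for all $t\ge0$.*

*Proof of Theorem 1.2.* The function $m(\lambda)=E\exp\{\lambda(1/2-g^2(X))\}$, $\lambda\ge0$, satisfies $m(0)=1$ and has right derivative $-1/2$ at $0$. Thus $m(\lambda)=e^{-\kappa_0}$ for some $\lambda>0$ and $\kappa_0>0$. By Markov's inequality,
$$P(V_n^2\le n/2)\le e^{-\kappa_0n}.\tag{2.3}$$

Set $A=66K$ and $\kappa=\min\{\kappa_0,1/(324K)\}$. As (1.8) is trivial for $t<1$, let $1\le t\le\kappa n$. Put $s=Kt$, so that $1\le s\le n/324$. By Proposition 2.1 and (2.3), the event
$$\{Z_n<s,\ V_n^2>n/2\}$$
has probability at least $1-9e^{-t}$. On this event $B_n\le3V_n$. Using (2.2) and $n-2\ge n/2$, we get
$$\frac{|S_n|}{V_n}\le3\sqrt s,\qquad\frac{|\Delta_n|}{V_n}\le\frac{3s}{\sqrt n},\qquad\Big|\frac{\rho_n}{V_n}-1\Big|\le9\sqrt{\frac sn}\le\frac12 .$$
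Also $0\le1-\gamma_n\le1/n\le\sqrt{s/n}$. Therefore, by (2.1),
$$\Big|T_n-\frac{S_n}{V_n}\Big|=\frac{V_n}{\rho_n}\Big|\gamma_n\frac{\Delta_n}{V_n}+\Big(\gamma_n-\frac{\rho_n}{V_n}\Big)\frac{S_n}{V_n}\Big|\le2\Big(\frac{3s}{\sqrt n}+\frac{30s}{\sqrt n}\Big)=\frac{At}{\sqrt n}.\qquad\square$$

*Proof of Theorem 1.1.* For $0\le t\le\kappa n$ and $\delta=At/\sqrt n$, Theorem 1.2 gives
$$P(S_n/V_n\ge x+\delta)-9e^{-t}\le P(T_n\ge x)\le P(S_n/V_n\ge x-\delta)+9e^{-t}.\tag{2.4}$$
Both choices of $t$ below are $o(n)$, so they are admissible for large $n$.

For (1.4), take $x=x_n$ and $t=x_n^2$. Then $\delta=o(x_n)$. By (1.6), the two outer probabilities in (2.4) are $\exp\{-(1+o(1))x_n^2/2\}$, and $9e^{-x_n^2}$ is negligible in comparison.

For (1.5), take $t=x^2+\ln n$. Uniformly in $0\le x\le u_n$,
$$(1+x)\delta\to0,\qquad e^{-t}=e^{-x^2}/n=o(1-\Phi(x)).$$
The convergence in (1.7) is also uniform on $[-1,u_n+1]$. For negative arguments this holds because $S_n/V_n$ converges in law to $N(0,1)$, by the central limit theorem and the law of large numbers. Finally, the derivative of $\ln(1-\Phi(y))$ is $O(1+|y|)$. Hence, uniformly in $0\le x\le u_n$,
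$$P(S_n/V_n\ge x\pm\delta)\sim1-\Phi(x\pm\delta)\sim1-\Phi(x),$$
and (1.5) follows from (2.4). $\square$

**Remark 2.2.** The constant $\eta$ in (1.9), or in [7, Thm. 1.2], cannot be chosen in terms of $\sigma_1^2$ and $c_0$ alone. The following example is in the spirit of one by Novak, discussed in [8, Sect. 2]. It is not used in the proofs.

Fix $0<p\le1/100$ and put $a=p^2/20$. Let $X$ be symmetric, with $P(|X|=a)=1-p$ and $P(|X|=b)=p$, where $b$ is determined by $EX^2=1$. Define
$$h(x,y)=x+y+f(x)f(y),\qquad f(x)=1(|x|=b)-p.$$
Then $\theta=0$, $g(x)=x$, $\sigma_1=1$, and (1.3) holds with $c_0=3$.

With probability at least $(1-p)^n/2$, all the $|X_i|$ equal $a$ and both signs occur. In that case $U_n\ge18a$ and $0<R_n\le3a$, so $T_n\ge\sqrt n/3$. On the other hand, Hoeffding's inequality applied to the signs of the $X_i$ gives $P(S_n/V_n\ge\sqrt n/6)\le e^{-n/72}$. Take $x=\sqrt n/3$ and $\epsilon=1/2$, and let $n\to\infty$. Either upper bound then forces $\eta\le-6\ln(1-p)$, which tends to $0$ with $p$.

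## 3. PROOF OF PROPOSITION 2.1

For a matrix $M$, write $\|M\|^2=\sum_{i,j}M_{ij}^2$. Let $\zeta=(\zeta_1,\dots,\zeta_n)^\top$ be a vector of independent symmetric signs.

**Lemma 3.1.** *If $M$ is a real symmetric matrix with $|\operatorname{tr}M|\le1$ and $\|M\|\le1$, then*
$$E\cosh(\zeta^\top M\zeta/8)\le4/3 .$$

*Proof.* Realize $\zeta$ as the vector of signs of a standard normal vector $G$. Then $E(G_i^2\mid\zeta)=1$, and $E(G_iG_j\mid\zeta)=(2/\pi)\zeta_i\zeta_j$ for $i\ne j$. With $L=\pi M/16$, it follows that
$$(\zeta^\top M\zeta-\operatorname{tr}M)/8=E(G^\top LG-\operatorname{tr}L\mid\zeta).$$
The eigenvalues $\mu_k$ of $L$ satisfy $\sum_k\mu_k^2\le1/16$. Apply Jensen's inequality, diagonalize $L$, and use $-\ln(1-u)\le u+u^2$ for $|u|\le1/2$. This gives
$$Ee^{\zeta^\top M\zeta/8}\le e^{1/8}\prod_k\frac{e^{-\mu_k}}{\sqrt{1-2\mu_k}}\le\exp\Big(\frac18+2\sum_k\mu_k^2\Big)\le e^{1/4}<\frac43 .$$
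The same bound holds for $-M$. $\square$

*Proof of Proposition 2.1.* Let $X_1',\dots,X_n'$ be an independent copy of the sample, and let $E'$ denote expectation over this copy only. Define a vector $d$, a symmetric matrix $D$ with zero diagonal, and a number $N$ by
$$\begin{aligned}
d_i&=g(X_i)-g(X_i'),\\
D_{ij}&=h(X_i,X_j)-h(X_i',X_j)-h(X_i,X_j')+h(X_i',X_j'),\qquad i\ne j,\\
N&=\sum_{i=1}^nw_i,\qquad w_i=1+g^2(X_i)+g^2(X_i').
\end{aligned}$$
Then
$$E'd=\mathbf g,\qquad E'D=\Psi,\qquad E'N=B_n^2.\tag{3.1}$$
We have $d_i^2\le2w_i$, and (1.3) gives $D_{ij}^2\le8c_0(w_i+w_j)$. Hence
$$|d|^2\le2N,\qquad\|D\|^2\le16c_0nN.\tag{3.2}$$

Consider the symmetric matrices
$$M_1=\frac{dd^\top}N,\qquad M_2=\frac{D^2}{nN},\qquad M_3=\frac D{\sqrt{nN}},$$
and put $Z^*=\max_{1\le k\le3}|\mathbf 1^\top M_k\mathbf 1|$. By (3.2),
$$\operatorname{tr}M_1\le2,\qquad \operatorname{tr}M_2=\|M_3\|^2\le16c_0,\qquad \operatorname{tr}M_3=0.$$
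The matrices $M_1$ and $M_2$ are positive semidefinite, so their norms do not exceed their traces. Thus each $M_k/(16c_0)$ satisfies the hypotheses of Lemma 3.1.

Take $\zeta$ independent of both samples, and exchange $X_i$ with $X_i'$ whenever $\zeta_i=-1$. This preserves the joint law of the two samples and leaves $N$ unchanged. It turns $d_i$ into $\zeta_id_i$ and $D_{ij}$ into $\zeta_i\zeta_jD_{ij}$, and therefore turns $\mathbf 1^\top M_k\mathbf 1$ into $\zeta^\top M_k\zeta$. Applying Lemma 3.1 conditionally on the two samples, we obtain
$$E\cosh(Z^*/K)\le\sum_{k=1}^3E\cosh(\zeta^\top M_k\zeta/K)\le4.\tag{3.3}$$

It remains to remove the copy. For a scalar or vector $Y$, the Cauchy–Schwarz inequality and (3.1) give
$$|E'Y|^2\le B_n^2\,E'\big(|Y|^2/N\big).$$
Taking $Y=\mathbf 1^\top d$, $Y=D\mathbf 1$ and $Y=\mathbf 1^\top D\mathbf 1$ in turn yields
$$\frac{S_n^2}{B_n^2}\le E'Z^*,\qquad\frac{|\Psi\mathbf 1|^2}{nB_n^2}\le E'Z^*,\qquad\frac{(\mathbf 1^\top\Psi\mathbf 1)^2}{nB_n^2}\le E'(Z^{*2}).$$
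Consequently $Z_n^2\le E'(Z^{*2})$. The function $u\mapsto\cosh(\sqrt u/K)$ is a power series with positive coefficients, so it is increasing and convex on $[0,\infty)$. By Jensen's inequality and (3.3),
$$E\cosh(Z_n/K)\le E\cosh(Z^*/K)\le4 .$$
Markov's inequality now gives $P(Z_n\ge Kt)\le4/\cosh t\le8e^{-t}$. $\square$

## REFERENCES

[1] J.N. Arvesen, Jackknifing U-statistics. *Ann. Math. Statist.* **40** (1969) 2076–2100.

[2] V.H. de la Peña and E. Giné, *Decoupling: From Dependence to Independence*. Springer, New York (1999).

[3] V.H. de la Peña, M.J. Klass and T.L. Lai, Self-normalized processes: exponential inequalities, moment bounds and iterated logarithm laws. *Ann. Probab.* **32** (2004) 1902–1933.

[4] D.L. Hanson and F.T. Wright, A bound on tail probabilities for quadratic forms in independent random variables. *Ann. Math. Statist.* **42** (1971) 1079–1083.

[5] W. Hoeffding, A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.* **19** (1948) 293–325.

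[6] B.-Y. Jing, Q.-M. Shao and Q. Wang, Self-normalized Cramér-type large deviations for independent random variables. *Ann. Probab.* **31** (2003) 2167–2215.

[7] T.L. Lai, Q.-M. Shao and Q. Wang, Cramér type moderate deviations for Studentized U-statistics. *ESAIM Probab. Stat.* **15** (2011) 168–179.

[8] D. Leung and Q.-M. Shao, Nonuniform Berry–Esseen bounds for Studentized U-statistics. arXiv:2303.08619 (2023).

[9] D. Panchenko, Symmetrization approach to concentration inequalities for empirical processes. *Ann. Probab.* **31** (2003) 2068–2081.

[10] Q.-M. Shao, Self-normalized large deviations. *Ann. Probab.* **25** (1997) 285–328.

[11] Q.-M. Shao, A Cramér type large deviation result for Student's t-statistic. *J. Theoret. Probab.* **12** (1999) 385–398.

[12] Q.-M. Shao and W.-X. Zhou, Cramér type moderate deviation theorems for self-normalized processes. *Bernoulli* **22** (2016) 2029–2079.

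[13] M. Vandemaele and N. Veraverbeke, Cramér type large deviations for Studentized U-statistics. *Metrika* **32** (1985) 165–180.

[14] W. Wu, B. Yang, W.-X. Zhou and X. Guo, Cramér-type moderate deviations for high-dimensional U-statistics. arXiv:2612.09435 (2026).
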